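# Convex Repeated Games with a Budget of Dual Revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal-dual analysis of a convex repeated game attaches a dual variable to each trial and bounds the regret by weak duality. The learner is free to go back and revise old dual variables, although the standard updates never do. We determine what such revisions are worth. For exp-concave losses in dimension $d$, with $T=dn$ trials and $k\ge n^{-1/4}$ revisions per trial, the best regret bound that the dual variables can certify at all times is $\Theta(d\log n+d\log^2 n/k)$. In fixed dimension, one revision per trial improves the best certificate from $\Theta(\sqrt T)$ to $\Theta(\log^2T)$. To certify the minimax regret, $\Theta(\log T)$ revisions per trial are necessary and sufficient.

## 1 Introduction

In a convex repeated game, a learner predicts a vector on each trial and the environment answers with a convex loss. Shalev-Shwartz and Singer [15] showed how to play such a game while building a proof that the regret is small. The learner keeps one dual variable for each loss it has seen. The dual objective lower bounds the regularized loss of every competitor, so the learner only has to keep its own loss close to that objective.

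The template of [15] permits changes to the dual variables of earlier trials, yet both of its concrete updates set each variable once and leave it alone. At the other extreme, one can re-solve the dual problem on every trial, which in general moves all of the variables. In this paper we ask how strong a regret bound the dual variables can prove when only $k$ old variables may change per trial.

For general Lipschitz losses, the $\sqrt T$ bound of [15] is already optimal. The question therefore concerns curved losses, such as the squared loss, whose minimax regret is logarithmic. In fixed dimension our answer is as follows.

| Revisions per trial | Best certified regret |
|---|---|
| $k\le T^{-1/2}$, including $k=0$ | $\Theta(\sqrt T)$ |
| $T^{-1/4}\le k\le\log T$ | $\Theta(\log^2T/k)$ |
| $k\ge\log T$ | $\Theta(\log T)$ |

These rates cannot be obtained by tracking the dual optimum. With one revision per trial, the dual objective can be forced to fall $\Omega(T)$ below its optimum. Our learner compensates by beating the best fixed vector whenever the dual variables lag behind.

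We begin with notation and a rounding lemma (Sec. 2) and then define certified regret (Sec. 3). The algorithm is described in Sec. 4 and analyzed in Sec. 5. Matching lower bounds are proved in Sec. 6 and applied to online regression in Sec. 7. Earlier work is discussed in Sec. 8. An appendix removes the dimension from the bound for strongly convex losses.

## 2 Mathematical Background

Throughout, $\Omega\subset\mathbb R^d$ is compact and convex, and $T=dn$ for an integer $n\ge2$. Asymptotic notation hides only absolute constants. A *minorant* of $\ell:\Omega\to\mathbb R$ is an affine function $a$ with $a\le\ell$ on $\Omega$. The largest minorant with slope $\mu$ is $\langle\mu,\cdot\rangle-\ell^*(\mu)$, where $\ell^*(\mu)=\sup_{u\in\Omega}\langle\mu,u\rangle-\ell(u)$ is the Fenchel conjugate.

For $\gamma\in(0,1]$, we call $\ell$ *$\gamma$-curved* if at every $\omega\in\Omega$ it has a sub-gradient $g$ such that, for all $u,u'\in\Omega$,
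$$|\langle g,u-u'\rangle|\le1,\qquad \ell(u)\ge\ell(\omega)+\langle g,u-\omega\rangle+\gamma\langle g,u-\omega\rangle^2. \tag{1}$$
Exp-concave losses with bounded gradients are curved after scaling [7, Lemma 3]. In particular, $\frac18(\langle\omega,x\rangle-z)^2$ is $\frac12$-curved if $|z|\le1$ and $|\langle u,x\rangle|\le1$ on $\Omega$.

For the upper bound we restrict to the affine hull of $\Omega$. By John's theorem, we can choose coordinates in which $\Omega-\Omega$ lies between the Euclidean balls of radii $1$ and $\sqrt d$. Then $\|g\|\le1$ and $\|u-u'\|^2\le d$.

The following lemma cuts a sum of affine functions into equal sparse pieces.

**Lemma 1** *Let $\psi_1,\dots,\psi_N$ be affine functions on $\mathbb R^d$, let $v\in[0,1]^N$, and let $M$ be a power of two. There are $v^1,\dots,v^M\in[0,1]^N$, with $\sum_i v^i_s\le1$ for all $s$, such that each $v^i$ satisfies $\sum_s v^i_s\psi_s=\frac1M\sum_s v_s\psi_s$ and has at most $(\|v\|_1+d+2)/M+2(d+2)$ non-zero entries.*

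**Proof** Prescribing $\sum_s v_s\psi_s$ and $\sum_s v_s$ imposes $d+2$ linear equations on $[0,1]^N$. A vertex of the resulting polytope has at most $d+2$ fractional entries. Replace $v$ by such a vertex. Its support $S$ has size at most $\|v\|_1+d+2$.

Next, consider the vectors $z\in[0,1]^S$ with $\sum_s z_sv_s\psi_s=\frac12\sum_s v_s\psi_s$ and $\sum_s z_s=|S|/2$. This polytope contains $(\frac12,\dots,\frac12)$, so it has a vertex $z$. The vectors $(z_sv_s)_s$ and $((1-z_s)v_s)_s$ add up to $v$. Each represents half of the sum and has support size at most $|S|/2+d+2$. Splitting recursively to depth $\log_2M$ proves the lemma. ■

## 3 Certified Regret and Dual Revisions

Given a complexity function $f$ and a scalar $c>0$, the dual objective of [15] after $t$ trials is
$$\mathcal D=-f^*\Big(\sum_{s\le t}\lambda_s\Big)-c\sum_{s\le t}\ell_s^*(-\lambda_s/c)=\inf_{u\in\Omega}\Big(f(u)+c\sum_{s\le t}a_s(u)\Big),$$
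where $a_s$ is the largest minorant of $\ell_s$ with slope $-\lambda_s/c$. We therefore identify dual variables with minorants.

On trial $t$ the learner predicts $\omega_t\in\Omega$, receives $\ell_t$, and chooses a minorant $a_t$. It may also replace some of $a_1,\dots,a_{t-1}$. Each replacement is a *revision*. A learner has *budget* $k$ if it makes at most $\lfloor kt\rfloor-\lfloor k(t-1)\rfloor$ revisions on trial $t$.

With the minorants held at the end of trial $t$, we define the *certified regret*
$$C_t=\sum_{s\le t}\ell_s(\omega_s)-D_t,\qquad D_t=\min_{u\in\Omega}\sum_{s\le t}a_s(u). \tag{2}$$
The cumulative regret against every $u\in\Omega$ is at most $C_t$.

Eq. (2) corresponds to $f=0$, and no other $f$ certifies a better uniform bound. Indeed, weak duality bounds the regret against $u$ by $\sum_s\ell_s(\omega_s)-(\mathcal D-f(u))/c$. This is at least $C_t$ when $u$ minimizes $\sum_s a_s$. Our lower bounds thus apply to the template of [15] with every $f$ and $c$.

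## 4 A Learning Algorithm with a Budget of Revisions

Fix $k>0$ and any $\omega_0\in\Omega$, and set
$$L=\lceil\log_2n\rceil,\qquad b=\lceil d\max\{1,36L/k\}\rceil,\qquad \eta=\frac{\gamma d}{48b}.$$
Let $g_s$ be the sub-gradient of $\ell_s$ at $\omega_s$ from Eq. (1), and write
$$h_s(u)=\langle g_s,u-\omega_s\rangle,\qquad q_s(u)=h_s(u)+\eta h_s(u)^2.$$
The algorithm covers the past by blocks whose lengths grow with their age. Each block makes a sparse correction to the dual variables, and the corrections of two sibling blocks are gradually exchanged for that of their parent.

**Blocks.** Divide the trials into consecutive *groups* of size $b$. A *block* $B$ of level $j\ge0$ consists of the groups $e_B-2^j+1,\dots,e_B$, where $e_B$ is a positive multiple of $2^j$. It contains $|B|=b2^j$ trials. Its parent $B^+$ is the block of level $j+1$ that contains it. For an integer $0\le m\le n$, let
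$$\phi_B(m)=\min\Big\{1,\max\Big\{0,\frac{m-e_B}{2^j}-1\Big\}\Big\},\qquad w_B(m)=\phi_B(m)-\phi_{B^+}(m).$$
A parent ends no earlier than its child and is twice as long, so $w_B(m)\ge0$. We call $B$ *active* at $m$ if $w_B(m)>0$.

For $\theta\in(0,1)$, define
$$\mathcal P_{m,\theta}=\{B:\phi_{B^+}(m)\le\theta<\phi_B(m)\}.$$
At level zero, $\phi_B(m)$ equals one on the groups $1,\dots,m-2$ and zero on later groups. Along any chain of ancestors it decreases to zero. Hence $\mathcal P_{m,\theta}$ partitions the groups $1,\dots,m-2$, and for uniform $\theta$ it contains $B$ with probability $w_B(m)$.

A block also borrows curvature from the trials before it. For $s\le be_B$, put
$$\rho_{B,s}=\frac{|B|}{\max\{|B|,\,be_B-s\}},$$
and put $\rho_{B,s}=0$ for later $s$. Note that $\rho_{B,s}=1$ on $B$.

**Predictions.** On a trial $s\in B$, let $p_s^B$ minimize over $\Omega$ the function
$$F_s^B(u)=\eta\|u-\omega_0\|^2+\eta\sum_{i<\min B}\rho_{B,i}^3h_i(u)^2+\sum_{i\in B,\,i<s}q_i(u). \tag{3}$$
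Each distinct partition $\mathcal P=\mathcal P_{m,\theta}$ serves as an expert. It predicts $p_s^{\mathcal P}=p_s^B$ if $s\in B\in\mathcal P$, and predicts $\omega_0$ on trials that it does not cover. The learner's prediction $\omega_s$ is the average of the experts' predictions, with weights proportional to $\exp(-\eta\sum_{i<s}q_i(p_i^{\mathcal P}))$.

**Dual variables.** When a block $B$ of level $j$ ends, compute a minimizer $u_B$ of
$$V_B=\min_{u\in\Omega}\Big(\sum_{s\in B}h_s(u)+\eta\sum_s\rho_{B,s}^3h_s(u)^2\Big).$$
Let $\psi_{B,s}(u)=2h_s(u_B)h_s(u)-h_s(u_B)^2$ be the tangent of $h_s^2$ at $u_B$. First-order optimality gives
$$\sum_{s\in B}h_s(u)+\eta\sum_s\rho_{B,s}^3\psi_{B,s}(u)\ge V_B\quad\text{for all }u\in\Omega. \tag{4}$$

Apply Lemma 1 to the functions $\rho_{B,s}\psi_{B,s}$, with $v_s=(d/b)\rho_{B,s}^2$ and $M=2^{j+1}$. We call the resulting vectors $v^{B,1},\dots,v^{B,M}$ the *units* of $B$. Since $\sum_s\rho_{B,s}^2\le3|B|$, we have $\|v\|_1\le3d2^j$. Each unit therefore has at most $4d+5\le9d$ non-zero entries.

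*Configuration $m$* uses the first $2^{j+1}w_B(m)$ units of each block $B$, which is an integer number of units. Its dual variables are
$$a_s=\ell_s(\omega_s)+h_s+\frac{\gamma}{48}\sum_B\ \sum_{i\text{ in use}}v_s^{B,i}\rho_{B,s}\psi_{B,s}. \tag{5}$$
Each new variable starts as $\ell_s(\omega_s)+h_s$. During group $m+1$, the learner moves from configuration $m-1$ to configuration $m$. It revises the variables that differ, in any order, as fast as its budget permits. No revisions are made during the first group.

## 5 Analysis

We first record the properties of the blocks that we need.

**Lemma 2** *For every $m\le n$ the following hold.*

*(i) Active blocks have level less than $L$, and there are at most four per level. There are at most $L+1$ distinct partitions $\mathcal P_{m,\theta}$.*

*(ii) For every trial $s$, $\sum_{B\text{ active}}\rho_{B,s}\le48$.*

*(iii) If $B'$ immediately follows $B$ in $\mathcal P_{m,\theta}$, then $\rho_{B',s}\ge\rho_{B,s}/5$ for all $s$.*

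*(iv) Configurations $m-1$ and $m$ differ in at most $4L$ units.*

**Proof** An active block of level $j$ has $\phi_B>0$ and $\phi_{B^+}<1$. Therefore
$$2^j<m-e_B<5\cdot2^j. \tag{6}$$
At most four multiples $e_B$ of $2^j$ satisfy Eq. (6). Moreover, $\phi_B>0$ forces $2^{j+1}<n$, and at most one block per level has $0<\phi_B<1$. This proves (i).

For (ii), let $A=mb-s$. If $B$ is active and $s\le be_B$, then Eq. (6) gives $|B|<A\le6\max\{|B|,be_B-s\}$. Thus $\rho_{B,s}\le6|B|/A$. Summing a geometric series with four blocks per level gives $48$.

For (iii), let $B'$ have level $j'$. Applying Eq. (6) to both blocks gives $2^j<m-e_B<6\cdot2^{j'}$, so $|B|\le4|B'|$. For $\Delta=be_B-s\ge0$ we obtain
$$\rho_{B',s}=\frac{|B'|}{|B'|+\Delta}\ge\frac{|B|}{|B|+4\Delta}\ge\frac{\rho_{B,s}}5.$$

For (iv), note that $\phi_B$ changes for at most one block per level, and by $2^{-j}$ at level $j$. The change at level $j$ accounts for two units of that level. The change at level $j+1$ accounts for one unit in each of two children. ■

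The next lemma shows that the predictions keep the total value of the blocks from becoming very negative.

**Lemma 3** *For every $m\le T/b$, we have $\sum_Bw_B(m)V_B\ge-O(dL/\eta)$.*

**Proof** By averaging over $\theta$, it suffices to bound $\sum_{B\in\mathcal P}V_B$ for each $\mathcal P=\mathcal P_{m,\theta}$.

Since $e^{-x-x^2}\le1-x$ for $|x|\le\frac12$, we have $e^{-\eta q_s(p)}\le1-\eta h_s(p)$ on $\Omega$. The weighted average of $h_s$ over the experts' predictions is $h_s(\omega_s)=0$. The total weight of the experts therefore never increases. There are at most $(n+1)(L+1)$ experts, so
$$\sum_{B\in\mathcal P}\sum_{s\in B}q_s(p_s^B)\ge-\frac1\eta\ln\big((n+1)(L+1)\big). \tag{7}$$

Fix $B\in\mathcal P$, drop the superscript $B$, and write the Hessian of $F_s$ as $2\eta H_s$. We have $F_{s+1}=F_s+q_s$ and $H_{s+1}=H_s+g_sg_s^\top$. The gradient of $q_s$ at $p_s$ is $g_s$ times a scalar of absolute value at most two. By the optimality of $p_s$, every $u\in\Omega$ satisfies
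$$F_{s+1}(u)\ge F_s(p_s)+q_s(p_s)+\langle\nabla q_s(p_s),u-p_s\rangle+\eta(u-p_s)^\top H_{s+1}(u-p_s).$$
The last two terms add up to at least $-g_s^\top H_{s+1}^{-1}g_s/\eta$. In addition,
$$g_s^\top H_{s+1}^{-1}g_s=1-\frac{\det H_s}{\det H_{s+1}}\le\ln\frac{\det H_{s+1}}{\det H_s}.$$

Let $H_B^{\rm in}$ and $H_B^{\rm out}$ be the matrices before and after the block. The initial function in Eq. (3) is non-negative, and the final one exceeds the objective defining $V_B$ by at most $\eta d$. Summing over $s\in B$ yields
$$V_B\ge\sum_{s\in B}q_s(p_s^B)-\frac1\eta\ln\frac{\det H_B^{\rm out}}{\det H_B^{\rm in}}-\eta d. \tag{8}$$

The first block of $\mathcal P$ has $H_B^{\rm in}=I$. For consecutive blocks, Lemma 2(iii) gives $H_{B'}^{\rm in}\succeq H_B^{\rm out}/125$. The last matrix has trace at most $d+T$, and $|\mathcal P|\le4L$. Hence the logarithms in Eq. (8) add up to at most $d\ln(1+n)+4Ld\ln125$. Together with Eq. (7), this proves the lemma. ■

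We can now bound the certified regret.

**Theorem 1** *On any sequence of $\gamma$-curved losses, the algorithm of Sec. 4 has budget $k$ and satisfies*
$$\max_{t\le T}C_t=O\Big(\frac d\gamma\Big(\log n+\frac{\log^2n}{k}\Big)\Big).$$

**Proof** By Lemmas 1 and 2(ii), the coefficients of the functions $\psi_{B,s}$ in Eq. (5) are non-negative and add up to at most $\gamma$. Since $\psi_{B,s}\le h_s^2$, Eq. (1) shows that $a_s$ is a minorant.

By Lemma 2(iv), consecutive configurations differ in at most $36dL$ variables. A group provides at least $\lfloor kb\rfloor\ge36dL$ revisions, so every transition is completed on time.

Let $t$ lie in group $m+1$, and suppose first that the variables are in configuration $m$. The units in use from $B$ contribute exactly $w_B(m)\eta\sum_s\rho_{B,s}^3\psi_{B,s}$. Also, $\sum_{B\ni s}w_B(m)$ equals one on the first $m-2$ groups and zero on the remaining trials, of which there are at most $3b$. Using Eq. (4) and $|h_s|\le1$, we get
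$$\sum_{s\le t}\big(a_s(u)-\ell_s(\omega_s)\big)\ge\sum_Bw_B(m)V_B-3b\quad\text{for all }u\in\Omega.$$

In the middle of a transition, at most $36dL$ variables differ from configuration $m$. Each differs by at most six on $\Omega$, because $|\psi_{B,s}|\le3$. Lemma 3 now gives $C_t=O(dL/\eta+b+dL)=O(bL/\gamma)$. ■

## 6 Lower Bounds

Our lower bounds all use the *cube game*. Here $\Omega=[-1,1]^d$, the trials cycle through the coordinates, and a trial of coordinate $j$ has the $\frac12$-curved loss $\frac18(u_j-z_t)^2$ with $|z_t|\le1$. We allow the learner to randomize. We also relax its budget to $kT$ revisions in total, in expectation, on every sequence.

We may assume that every minorant is a tangent. To see this, maximize the minorant over the coordinates other than $j$, which leaves a minorant in one variable. If its slope is a derivative of the loss at a point of $[-1,1]$, it lies below the tangent at that point. Otherwise it lies below the tangent at an endpoint. Replacing it by this tangent adds no revisions and does not increase $C_t$. The same reduction works on any smaller cube $[-\Delta,\Delta]^d$.

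The main step is to show that a random walk cannot be stored as a sum of small numbers that rarely change.

**Lemma 4** *Let $S_1,\dots,S_n$ be a simple random walk, and let $y_i(m)$, $1\le i\le m\le n$, be arbitrary random variables. Let $N$ count the pairs $i<m$ with $y_i(m)\ne y_i(m-1)$, and define*
$$\mathcal E_m=\Big|S_m-\sum_{i\le m}y_i(m)\Big|+\frac12\sum_{i\le m}y_i(m)^2.$$
*Suppose that $\mathbb E\mathcal E_n\le r$ and $\frac1n\sum_m\mathbb E\mathcal E_m\le r$, where $r\ge1$. Then the number $J$ of powers of two in $[r^2,n/(2r)]$ satisfies*
$$J\le44+112\sqrt{r\,\mathbb EN/n}.$$

**Proof** With $\tau$ ranging over these powers of two, define a seminorm on sequences by
$$\|X\|_\star=\sum_\tau\tau^{-1/2}\sum_{m=1}^{n-\tau}|X_{m+\tau}-X_m|.$$
Hölder's inequality and $\mathbb ES_\tau^4\le3\tau^2$ give $\mathbb E|S_\tau|\ge\sqrt{\tau/3}$. Thus $\mathbb E\|S\|_\star\ge Jn/4$. We split $S$ into three parts, and bound geometric series using $\sum_{i\ge0}2^{-i/2}<3.5$.

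The first part is the residual $Z_m=S_m-\sum_iy_i(m)$. It satisfies $\|Z\|_\star\le(7/r)\sum_m|Z_m|$, so $\mathbb E\|Z\|_\star\le7n$.

The second part consists of the variables that never change. Each is a step function $y\mathbf 1_{[i,n]}$, whose seminorm is at most $|y|\sum_\tau\sqrt\tau\le3.5|y|\sqrt{n/(2r)}$. Their absolute heights add up to at most $\sqrt{2n\mathcal E_n}$. This part contributes at most $4n$ in expectation.

The remaining variables decompose into at most $2N$ functions $y\mathbf 1_I$, where $I$ is an interval. Each satisfies
$$\|y\mathbf 1_I\|_\star\le2|y|\sum_\tau\frac{\min\{\tau,|I|\}}{\sqrt\tau}\le14|y|\sqrt{|I|}.$$
Since $\sum y^2|I|\le2\sum_m\mathcal E_m$, the Cauchy-Schwarz inequality bounds their expected contribution by $28\sqrt{nr\,\mathbb EN}$.

Altogether $Jn/4\le11n+28\sqrt{nr\,\mathbb EN}$, as required. ■

**Theorem 2** *Let $k\ge n^{-1/4}$. If a learner in the cube game has $\mathbb EC_t\le R$ for all $t\le T$ and all sequences, then*
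$$R=\Omega\Big(d\log n+\frac{d\log^2n}{k}\Big).$$

**Proof** The first term is the usual regret lower bound [18]. For each coordinate, draw a mean uniformly from $[-1,1]$, and then draw independent signs $z_t$ with that mean. Before the $i$th sign, the expected posterior variance of the mean is $2/(3(i+1))$. The expected regret is therefore at least $\frac d{12}\sum_{i=1}^n\frac1{i+1}$, and so is $R$.

For the second term, let the $z_t$ be independent uniform signs. The learner's expected loss is at least $\frac18$ per trial. The tangent at $y$ is
$$\tfrac14\big((y-z_t)u_j-\tfrac12y^2+\tfrac12\big).$$
For coordinate $j$, let $S_m$ be the sum of its first $m$ signs, and let $y_i(m)$ be its points of tangency after trial $md$. Define $\mathcal E_m^j$ and $N_j$ as in Lemma 4. Minimizing the sum of the tangents over the cube gives
$$R\ge\mathbb EC_{md}\ge\frac14\sum_j\mathbb E\mathcal E_m^j.$$
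By Markov's inequality, some coordinate satisfies both $\mathbb EN_j\le3kn$ and $\mathbb E\mathcal E_n^j+\frac1n\sum_m\mathbb E\mathcal E_m^j\le24R/d$.

Set $r=\max\{1,24R/d\}$. By the first part, $r=O(R/d)$, so it suffices to show $r=\Omega(\log^2n/k)$. Since $k\ge n^{-1/4}$, this is immediate if $n$ is bounded by a constant or if $r>n^{0.3}$. Otherwise $J\ge0.1\log_2n-2$, and Lemma 4 gives
$$0.1\log_2n-46\le112\sqrt{3kr}.$$
For large $n$, this implies $kr=\Omega(\log^2n)$. ■

When revisions are rarer still, they eventually stop helping.

**Theorem 3** *For every $k\ge0$ and every learner in the cube game, some sequence gives $\mathbb EC_T=\Omega(d\min\{\sqrt n,1/k\})$.*

**Proof** Let $\delta=\min\{1/(6\sqrt n),1/(120kn)\}$ and $\Delta=\delta\lceil2\sqrt n\rceil$, so that $\Delta\le3\delta\sqrt n\le\frac12$. The environment maintains a point $p$, initially zero. On a trial of coordinate $j$, it draws a uniform sign $\epsilon$ and sets $z_t=p_j+\epsilon/2$. It then adds $\delta\epsilon$ to $p_j$, unless $|p_j|=\Delta$. By Kolmogorov's inequality, each coordinate reaches $\pm\Delta$ with probability at most $\frac14$.

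Replace the minorants by tangents that dominate them on $[-\Delta,\Delta]^d$. With these tangents and the current $p$, consider
$$\Phi_t=\sum_{s\le t}\big(\ell_s(\omega_s)-a_s(p)\big)\le C_t.$$
Three things change $\Phi$ on a trial.

First, $p$ moves. This leaves the old terms unchanged in expectation, since they are affine in $p$.

Second, a new term is added. Its conditional expectation is non-negative. If $p_j$ has not stopped, it is at least $\frac18(\frac14-(\frac12-\delta)^2)\ge\delta/10$.

Third, some variables are revised. Each tangent is within $\Delta^2/2$ of its loss on the small cube, so a revision lowers $\Phi$ by at most $4.5\delta^2n$.

It follows that $\mathbb E\Phi_T\ge T(3\delta/40-4.5\delta^2nk)\ge3\delta T/80$. ■

For $k\le n^{-1/2}$, Thm. 3 is tight. In the coordinates of Sec. 2, online gradient descent [20] with the unrevised minorants $\ell_s(\omega_s)+h_s$ has $C_t=O(\sqrt{dT})=O(d\sqrt n)$.

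## 7 Application to Online Regression

Consider online regression with the squared loss, where targets and predictions lie in $[-1,1]$. The losses are curved after scaling, and the cube game is a special case. Thms. 1–3 therefore give the following.

**Corollary 1** *For $d$-dimensional online regression with budget $k$, the optimal worst-case value of $\max_{t\le T}C_t$ is $\Theta(\sqrt{dT})$ if $k\le n^{-1/2}$, and $\Theta(d\log n+d\log^2n/k)$ if $k\ge n^{-1/4}$.*

The $\sqrt T$ rate derived for this problem in [15] is thus the best that its two updates can certify. In our algorithm, the slope of $a_s$ always remains a multiple of the $s$th instance, so a revision changes a single dual coefficient.

We next show that a small certified regret does not require a near-optimal dual solution. Let $P_t=\min_{u\in\Omega}\sum_{s\le t}\ell_s(u)$. For the squared loss, this is the largest possible value of $D_t$.

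**Theorem 4** *Let $d=1$, let $T$ be even, and suppose that $K=4k+1\le T/8$. There is a sequence in the cube game on which any choice of dual variables with at most $kT$ revisions has $\max_t(P_t-D_t)\ge2^{-14}T/K^2$.*

**Proof** Take $z_t=-1$ in the first half of the game and $z_t=1$ in the second. For $t>T/2$, the best fixed point is $\mu_t=1-T/t$, and these points are at least $1/T$ apart. If $y_s$ denotes the current point of tangency of $a_s$, then evaluating at $\mu_t$ gives
$$P_t-D_t\ge\frac18\sum_{s\le T/2}(y_s-\mu_t)^2.$$
At least $T/4$ of these variables take at most $K$ values each. A single value is within $1/(16K)$ of $\mu_t$ on at most $T/(8K)+1$ trials. Each such variable is therefore farther than $1/(16K)$ from $\mu_t$ on at least half of the trials $t>T/2$. Averaging over these trials gives the bound. ■

Follow-the-Leader satisfies $\ell_t(\omega_t)\ge P_t-P_{t-1}$, so its regret is never negative (see [6]). Its certified regret is then at least $P_t-D_t$. To certify $O(\log T)$ regret it needs $\Omega(\sqrt{T/\log T})$ revisions per trial, whereas our learner needs $O(\log T)$.

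## 8 Related Work and Discussion

The dual problem, and the freedom to revise its variables, come from [15] and its companion [14]. The latter considers updates of several dual variables at once, which inherit the same worst-case bounds. Kakade and Shalev-Shwartz [9] obtain logarithmic regret by moving the known curvature of the losses into the complexity function. Expressing that argument in the original dual variables generally changes all of them on every trial. Stochastic dual coordinate ascent [16] revisits variables freely on a fixed sample, and its online variant [19] does not revisit them. Sums of affine minorants also underlie the accuracy certificates of [11]. We are not aware of an earlier tradeoff between revisions and certified regret.

A different line of work tracks the optimum itself, along a growing sample [10] or along a parameter path [5]. Thm. 4 is a counterpart of the $\epsilon^{-1/2}$ lower bound on path complexity in [5].

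Several of our tools are borrowed. The quadratic lower bound and the determinant argument are from [7], and the rule for combining experts is that of MetaGrad [17]. Experts that live on intervals appear in [8]. The merging of blocks follows the logarithmic method of Bentley and Saxe [2] and its gradual version [12]. Lemma 1 is a vertex-rounding argument in the style of [1]. Lemma 4 is a quantitative use of the fact that Brownian paths lie outside the Besov space $B^{1/2}_{1,1}$ (see [3]). Its accounting over time scales resembles lower bounds for dynamic partial sums [4, 13].

Two questions remain open. For $n^{-1/2}<k<n^{-1/4}$, our upper and lower bounds differ by a factor of up to $\log^2n$. In addition, our algorithm uses the dual problem of [15] but neither its prediction rule $\omega_t=\nabla f^*(\sum_s\lambda_s)$ nor its requirement of dual progress on every trial. We do not know whether the rate of Thm. 1 can be attained under both restrictions.

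## References

[1] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

[2] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

[3] Z. Ciesielski, G. Kerkyacharian, and B. Roynette. Quelques espaces fonctionnels associés à des processus gaussiens. *Studia Mathematica*, 1993.

[4] M. Fredman and M. Saks. The cell probe complexity of dynamic data structures. In *STOC*, 1989.

[5] J. Giesen, J. Mueller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. In *NIPS*, 2012.

[6] C. Guzmán, N. Mehta, and A. Mortazavi. Best-case lower bounds in online learning. In *NeurIPS*, 2021.

[7] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[8] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *ICML*, 2009.

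[9] S. Kakade and S. Shalev-Shwartz. Mind the duality gap: Logarithmic regret algorithms for online optimization. In *NIPS*, 2008.

[10] I. Mavrothalassitis, S. Skoulakis, L. Dadi, and V. Cevher. Efficient continual finite-sum minimization. In *ICLR*, 2024.

[11] A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.

[12] M. Overmars and J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Information Processing Letters*, 1981.

[13] M. Pătraşcu and E. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, 2006.

[14] S. Shalev-Shwartz and Y. Singer. Online learning meets optimization in the dual. In *COLT*, 2006.

[15] S. Shalev-Shwartz and Y. Singer. Convex repeated games and Fenchel duality. In *NIPS*, 2006.

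[16] S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.

[17] T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. In *NIPS*, 2016.

[18] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

[19] B. Ying, K. Yuan, and A. H. Sayed. Online dual coordinate ascent learning. arXiv:1602.07630, 2016.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Strongly Convex Losses

For strongly convex losses, units of two variables suffice and the dimension disappears from the bound.

**Theorem 5** *Suppose that every loss is $1$-strongly convex on $\Omega$ and has a sub-gradient of Euclidean norm at most one at every point. For all $T\ge2$ and $k>0$, in any dimension, there is a learner with budget $k$ and $\max_{t\le T}C_t=O(\log T+\log^2T/k)$. This is optimal for $k\ge T^{-1/4}$.*

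**Proof** The lower bound is Thm. 2 with $d=1$, after rescaling the interval to $[-\frac12,\frac12]$.

For the upper bound we keep the given Euclidean norm. The assumptions imply that $\Omega$ has diameter at most two. Use the blocks and experts of Sec. 4 with
$$n=T,\qquad b=\lceil\max\{4,8L/k\}\rceil,\qquad \eta=\frac1{12b},\qquad q_s(u)=h_s(u)+\eta\|u-\omega_s\|^2.$$
Let $W_B$ consist of $B$ and the $|B|$ trials before it, with $W_B=B$ if $B$ starts the game. Define
$$Q_B(u)=\frac{2\eta|B|}{|W_B|}\sum_{s\in W_B}\|u-\omega_s\|^2,\qquad V_B=\min_\Omega\Big(\sum_{s\in B}h_s+Q_B\Big),$$
and let $u_B$ attain the minimum.

*Predictions.* Let $p_s^B$ minimize $\eta\sum_{i\in W_B\setminus B}\|u-\omega_i\|^2+\sum_{i\in B,\,i<s}q_i(u)$ over $\Omega$. Eq. (7) still holds, because $h_s(u)^2\le\|u-\omega_s\|^2$. In the derivation of Eq. (8), the $\nu$th trial of $W_B$ now costs at most $1/(\eta\nu)$. A block therefore costs at most $1/\eta$, except for the first block of a partition, which costs at most $(1+\ln T)/\eta$. Hence $\sum_Bw_B(m)V_B\ge-O(L/\eta)$.

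*Units.* Let $\bar\omega$ be the mean of the predictions in $W_B$, and put $v=(u_B-\bar\omega)/12$. A unit is a pair of distinct trials $i,i'\in W_B$. With $e=(\omega_i-\omega_{i'})/12$, set $\xi_i=v-e$ and $\xi_{i'}=v+e$. For $s\in\{i,i'\}$, the unit adds to $a_s$ the correction
$$\langle\xi_s,u-\omega_s\rangle-3\|\xi_s\|^2\le\tfrac1{12}\|u-\omega_s\|^2.$$
The two corrections add up to
$$\langle v,2u-\omega_i-\omega_{i'}\rangle-6\|v\|^2+\tfrac1{24}\|\omega_i-\omega_{i'}\|^2.$$
Let $M=2|B|/b$, and let $\sigma^2$ be the mean of $\|\omega_s-\bar\omega\|^2$ over $W_B$. The displayed sum has slope $2v=\nabla Q_B(u_B)/M$. For a uniformly random pair, its expected value at $u_B$ is at least
$$\tfrac18\|u_B-\bar\omega\|^2+\tfrac1{12}\sigma^2\ge Q_B(u_B)/M.$$
Since $2M\le|W_B|$, averaging over random matchings gives $M$ disjoint pairs whose total dominates the tangent of $Q_B$ at $u_B$. Order them by decreasing intercept. They share a slope, so the first $wM$ units dominate $w$ times that tangent.

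*Validity and budget.* By Eq. (6), if group $g$ meets $W_B$ for an active block of level $j$, then $2^j<m-g<7\cdot2^j$. This leaves at most three levels, and at most two blocks per level. Each variable thus carries at most six corrections, and strong convexity shows that it remains a minorant. Each correction has absolute value at most one on $\Omega$, and a transition revises at most $8L$ variables. The argument of Thm. 1 now gives $C_t=O(L/\eta+b+L)=O(bL)$. ■
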